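# Self-adjoint and m-Accretive Splitting in Multiplying Media: Convergence and Criticality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the solvers based on the Self-adjoint and m-Accretive Splitting (SAS) $T=S+A$ when $S$ is indefinite, as it is for neutron transport with fission. The operators are assumed to have the velocity reversal symmetry of one-speed transport. Let the spectrum of $S$ have endpoints $-\gamma\le0$ and $\lambda_{\max}$, and let $S$ be positive definite and at least $\gamma$ on odd functions. For every shift $\alpha>\gamma$ with $\alpha\ge\sqrt{\gamma\lambda_{\max}}$, the SOR form of the iteration, with relaxation below an explicit bound, converges geometrically if and only if the system is subcritical. The bound on $\alpha$ cannot be lowered, even for isotropic scattering in a heterogeneous square. For $\alpha>2\gamma$, the SAS minimal residual algorithm is governed by the criticality of an explicit fictitious medium, and it can break down on subcritical problems. In optically thick homogeneous convex domains, with a fixed shift, the two thresholds agree asymptotically.

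## 1 Introduction

Transport operators are sums of a self-adjoint collision operator $S$ and an m-accretive streaming operator $A$. If a collision produces more than one neutron on average, then $S$ is indefinite and $S+A$ is no longer accretive. The source problem remains well posed as long as leakage and absorption outweigh production, that is, as long as the multiplication factor $k$ is below one.

Awono and Tagoudjeu introduced an ADI-like iteration for this splitting [2] and a minimal residual algorithm for the associated $2\times2$ operator system [1]. Their analysis requires the Cayley transform of $S$ to have norm $\beta(\alpha)<1$, and their experiments stop at pure scattering. We ask what happens beyond that point. *Do these solvers converge up to criticality?*

For source iteration the answer is classical and follows from positivity. Cayley transforms do not preserve positivity, so that argument is unavailable here. The matrix analogue of SAS is the HSS method [4], whose theory has been extended to semidefinite Hermitian parts [3, 6]. For nonmonotone Douglas–Rachford splitting, sufficient conditions are known in terms of Lipschitz or semimonotonicity constants [10, 16]. Recent convergence analyses of transport solvers [5, 8, 12, 14] concern non-multiplying media. We know of no result that identifies the convergence threshold of such a splitting with criticality.

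We obtain the following answer for isotropic transport in a bounded convex domain. Put $\gamma=-\min\operatorname{sp}(S)$ and let $\alpha>\gamma$.

* The unrelaxed SAS iteration diverges for some initial guesses as soon as $\gamma>0$.
* Suppose that the total cross section is at least $\gamma$ and that $\alpha\ge\sqrt{\gamma\lambda_{\max}}$. Then SOR with parameter $w\in(0,2)$ converges geometrically if and only if $k<1$ and $w<2/(1+\sqrt{\beta(\alpha)})$. For smaller shifts it can diverge on subcritical media for every $w$. Thus the expression $\sqrt{|\lambda_{\min}|\lambda_{\max}}$, which optimizes the contraction bound in the definite case, becomes a sharp stability threshold.
* For $\alpha>2\gamma$, the operator used by the minimal residual algorithm is coercive exactly when an explicit fictitious medium is subcritical. Coercivity is lost strictly before $k=1$, but the gap closes in the thick homogeneous limit.

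The main tool is a bounded version of Vladimirov's even-parity formulation [17], which we extend to all relevant real values of the spectral parameter. Our bound on the non-real spectrum is an analogue of the Kotani–Sunada bound for the poles of graph zeta functions [13]. Conditions for real HSS spectra in the semidefinite saddle point case were given in [15].

Section 2 treats the stationary iteration in an abstract setting. Section 3 is devoted to the minimal residual method and to a symmetrized variant. The neutron transport equation is considered in Section 4, and Section 5 concludes.

## 2 The SAS Iteration with an Indefinite Self-adjoint Part

### 2.1 Setting

Let $H$ be a real Hilbert space, complexified when spectra are considered. We write $\operatorname{sp}$ for the spectrum and $\varrho$ for the spectral radius. "Invertible" always means that there is a bounded, everywhere defined inverse.

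Let $J=J^*=J^{-1}$. Its eigenspaces $H^+$ and $H^-$, both assumed nonzero, consist of the *even* and *odd* vectors, and we write $u=u^++u^-$. We consider
$$Tv=q,\qquad T=S+A,\tag{1}$$
under the following assumptions.

**(h1)** $A$ is m-accretive and $A^*=JAJ$.

**(h2)** $S=S_0-F$, where $S_0$ and $F$ are bounded, self-adjoint, nonnegative and commute with $J$. On $H^-$, $F$ vanishes and $S_0$ is positive definite.

**(h3)** $T_0=S_0+A$ is invertible.

The multiplication factor is $k=\varrho(FT_0^{-1})$, and the problem is *subcritical* if $k<1$. Set
$$\gamma=-\min\operatorname{sp}(S),\qquad \lambda_{\max}=\max\operatorname{sp}(S),\qquad \lambda_o=\min\operatorname{sp}(S|_{H^-})>0 .$$
The case $\gamma<0$ is covered by [1], so we suppose $\gamma\ge0$. For $\alpha>\gamma$, let
$$S_1=(\alpha-S)(\alpha+S)^{-1},\qquad A_1=(\alpha-A)(\alpha+A)^{-1},\qquad M=S_1A_1 .$$
Then $\|A_1\|\le1$ and $\|S_1\|=\beta:=(\alpha+\gamma)/(\alpha-\gamma)\ge1$. As in [1], the substitution $\mathbf u=((\alpha+S)v,(\alpha+A)v)^t$ turns (1) into
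$$T_1\mathbf u=\begin{pmatrix}q\\ q\end{pmatrix},\qquad T_1=\begin{pmatrix}I&-A_1\\-S_1&I\end{pmatrix}.\tag{2}$$
The SOR iteration with parameter $w\in(0,2)$ is
$$\begin{aligned}u_1^{(n+1)}&=(1-w)u_1^{(n)}+w\big(A_1u_2^{(n)}+q\big),\\ u_2^{(n+1)}&=(1-w)u_2^{(n)}+w\big(S_1u_1^{(n+1)}+q\big).\end{aligned}$$
We denote its iteration operator by $L_w$. The choice $w=1$ gives the SAS iteration.

### 2.2 A self-adjoint reduction

In this subsection $\alpha>0$ is arbitrary. By (h1), $C=JA_1$ is a self-adjoint contraction. Define
$$Y=\Big(\frac{I+C}2\Big)^{1/2},\qquad \Sigma=\begin{cases}\alpha^{-1}S&\text{on }H^+,\\ \alpha S^{-1}&\text{on }H^-,\end{cases}\qquad V=\begin{cases}\alpha^{-1}I&\text{on }H^+,\\ S^{-1}&\text{on }H^-.\end{cases}$$
The spectrum of $\Sigma$ lies in $[-a,b]$, where
$$a=\gamma/\alpha,\qquad b=\max\{\lambda_{\max}/\alpha,\ \alpha/\lambda_o\}\ge1 .$$

Every $u\in H$ can be written uniquely as $u=v+\alpha^{-1}Av$ with $v\in\mathcal D(A)$. Then $A_1u=v-\alpha^{-1}Av$, so that
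$$Y^2u=v^++\alpha^{-1}(Av)^-,\qquad (I-Y^2)u=v^-+\alpha^{-1}(Av)^+ .\tag{3}$$
Consequently
$$Nu=VTv,\qquad\text{where }N=I-(I-\Sigma)Y^2 .\tag{4}$$
For a bounded operator $X$, put
$$E[X]=I-Y^2+YXY .$$
The operators $I-(I-X)Y^2$ and $E[X]$ have the form $I-X_1X_2$ and $I-X_2X_1$. They are therefore invertible simultaneously, and their kernels have the same dimension. By (4), the same is true of $T$ and $E[\Sigma]$.

**Proposition 2.1** *The number $h=\min\operatorname{sp}E[\Sigma]$ has the sign of $1-k$. If $k<1$ and $\lambda_*=\min\operatorname{sp}(S_0+F)$, then*
$$h\ge\frac{1-k}{1+k}\,\min\Big\{\frac{\lambda_*}{\alpha},\frac{\alpha}{\lambda_{\max}}\Big\}.\tag{5}$$

**Proof.** Let $\Sigma_0$ be built from $S_0$ as $\Sigma$ is from $S$, and put $E_0=E[\Sigma_0]$ and $Z=\alpha^{-1}YFY$. The operator $E_0$ is nonnegative and, by (h3), invertible.

Identity (4) also holds for $S_0-\tau F$ with $\tau\in\mathbb C$. Hence $T_0-\tau F$ is invertible exactly when $E_0-\tau Z$ is, and their kernels have equal dimension. So $FT_0^{-1}$ has the same nonzero spectrum and geometric multiplicities as the nonnegative operator $E_0^{-1/2}ZE_0^{-1/2}$, whose norm is therefore $k$. Since $E[\Sigma]=E_0-Z$, the first claim follows.

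The inequality $Z\le kE_0$ gives
$$E[\Sigma]\ge\frac{1-k}{1+k}(E_0+Z)=\frac{1-k}{1+k}\,E[\Sigma_0+\alpha^{-1}F].$$
The minimum in (5) is a lower bound for $\Sigma_0+\alpha^{-1}F$. It is at most $1$ because $\lambda_*\le\lambda_o\le\lambda_{\max}$. It is thus a lower bound for $E[\Sigma_0+\alpha^{-1}F]$. ∎

### 2.3 Convergence results

Let now $\alpha>\gamma$, so that $a<1$. Then
$$M=GC,\qquad G=JS_1=(I-\Sigma)(I+\Sigma)^{-1},\qquad -\beta'\le G\le\beta,\qquad \beta'=\frac{b-1}{b+1}.$$
The inequalities $\beta\beta'\le1$ and $ab\le1$ are equivalent to each other and to
$$\gamma\le\lambda_o\qquad\text{and}\qquad\alpha\ge\sqrt{\gamma\lambda_{\max}} .\tag{6}$$

**Proposition 2.2** *Every non-real $\mu\in\operatorname{sp}(M)$ satisfies $|\mu|^2\le\beta\beta'$.*

**Proof.** Applying $(\beta-G)(G+\beta')\ge0$ to the vector $Cu$ gives
$$\|Mu\|^2\le\beta\beta'\|u\|^2+(\beta-\beta')(CGCu,u).\tag{7}$$
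Suppose that $\mu\notin\mathbb R$, $\|u_n\|=1$ and $(M-\mu)u_n\to0$. Then $(CGCu_n,u_n)-\mu(Cu_n,u_n)\to0$. Both inner products are real, so both tend to zero, and (7) yields $|\mu|^2\le\beta\beta'$.

Boundary points of the spectrum are approximate eigenvalues. The two connected sets $\{\pm\operatorname{Im}\mu>0,\ |\mu|^2>\beta\beta'\}$ thus contain none of them. Both sets meet the resolvent set, so both are contained in it. ∎

**Proposition 2.3** *Let $\alpha>\gamma$.*

*(i) If $k\ge1$, then $\operatorname{sp}(M)$ meets $[1,\infty)$.*

*(ii) If (6) holds and $k<1$, then $1\notin\operatorname{sp}(M)$ and*
$$\operatorname{sp}(M)\subset\{|\mu|\le\mu_*\}\cup[-\beta,0],\qquad \mu_*=\max\Big\{\sqrt{\beta\beta'},\ \frac{1-h}{1+h}\Big\}\le1 .$$

*(iii) If (6) holds and $FT_0^{-1}$ is compact, then the spectrum of $M$ in $(1,\infty)$ consists of eigenvalues. Counted with geometric multiplicity, they are as numerous as the eigenvalues of $FT_0^{-1}$ in $(1,\infty)$.*

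**Proof.** For real $\mu>\beta'$, set
$$z=\frac{\mu-1}{\mu+1}\in\Big(-\frac1b,1\Big),\qquad \varphi_z(t)=\frac{z+t}{1+zt},\qquad E(z)=E[\varphi_z(\Sigma)] .$$
We have $\varphi_z(\Sigma)=(\mu-G)(\mu+G)^{-1}$ and $C=2Y^2-I$. Hence
$$\mu-M=(\mu+G)\big(I-(I-\varphi_z(\Sigma))Y^2\big).$$
So $\mu-M$ and $E(z)$ are invertible simultaneously and have kernels of equal dimension. The family $E(z)$ is self-adjoint and norm continuous, with $E(0)=E[\Sigma]$ and $E(z)\to I$ as $z\to1$.

(i) If $k\ge1$, then $h\le0$. Therefore $\min\operatorname{sp}E(z)$ vanishes for some $z\in[0,1)$.

(ii) Let $\ell$ be an affine function with $\ell\le\varphi_z$ on $[-a,b]$. This interval contains $1$, and $\varphi_z(1)=1$. For every self-adjoint $X$ with spectrum in $[-a,b]$ we thus have
$$E[\varphi_z(X)]\ge\ell(1)(I-Y^2)+Y\ell(X)Y=\ell(E[X]).\tag{8}$$

For $0<z<1$ the function $\varphi_z$ is concave, and we take its chord,
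$$\ell_z(t)=\frac{(1-z^2)\,t+z\big(1-ab+z(b-a)\big)}{(1-za)(1+zb)} .\tag{9}$$
When $ab\le1$, both coefficients of $\ell_z$ are positive. Hence $E(z)\ge\ell_z(h)>0$.

For $-1/b<z\le0$ the function $\varphi_z$ is increasing and convex, and we take its tangent at $h$. This gives $E(z)\ge\varphi_z(h)$, which is positive if $z>-h$.

Thus neither $\mu=1$ nor any real $\mu>\mu_*$ is in the spectrum. Proposition 2.2 and the bound $\|M\|\le\beta$ complete the proof of (ii).

(iii) Let $m$ be the number of eigenvalues of $FT_0^{-1}$ above $1$, and let $e_1(z)\le e_2(z)\le\cdots$ be the min-max values of $E(z)$. By the proof of Proposition 2.1, $e_j(0)<0$ exactly for $j\le m$.

For $0\le z<z'<1$, the function $\varphi_z$ maps $[-a,b]$ into itself, and $\varphi_{z'}=\varphi_\zeta\circ\varphi_z$ for some $\zeta\in(0,1)$. By (8), $e_j(z')\ge\ell_\zeta(e_j(z))$. So $e_j(z)\ge0$ implies $e_j(z')>0$.

Each of the continuous functions $e_1,\dots,e_m$ therefore vanishes exactly once in $(0,1)$, and all the others are positive there. It follows that $0$ is never in the essential spectrum of $E(z)$ for $0<z<1$, and that the dimensions of the kernels add up to $m$. ∎

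**Proposition 2.4** *Let $\alpha>\gamma$. If $k\ge1$, then $\varrho(L_w)\ge1$ for all $w\in(0,2)$. If (6) holds and $k<1$, then*
$$\varrho(L_w)<1\qquad\text{for }0<w<\frac2{1+\sqrt\beta},$$
*and*
$$\varrho(L_w)\le1-w\big(1-\sqrt{\mu_*}\big)\qquad\text{for }0<w\le\frac2{1+\sqrt{1+\beta}} .\tag{10}$$

**Proof.** We have
$$\begin{pmatrix}I&0\\-wS_1&I\end{pmatrix}(\lambda-L_w)=\begin{pmatrix}\lambda+w-1&-wA_1\\-\lambda wS_1&\lambda+w-1\end{pmatrix}.$$
Taking the Schur complement gives Young's relation [18]: a number $\lambda\notin\{0,1-w\}$ lies in $\operatorname{sp}(L_w)$ if and only if
$$p_\mu(\lambda):=(\lambda+w-1)^2-\lambda w^2\mu=0\quad\text{for some }\mu\in\operatorname{sp}(M).\tag{11}$$
If $\mu\ge1$, then $p_\mu(1)\le0$, so there is a root $\lambda\ge1$. This root exceeds $1$ when $\mu>1$. The first claim now follows from Proposition 2.3(i).

Assume (6), $k<1$ and $w<2/(1+\sqrt\beta)$, so that $w<1$. Let $\lambda$ and $\mu$ satisfy (11).

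Suppose first that $|\mu|\le\mu_*$. Then
$$|\lambda|-1+w\le|\lambda+w-1|\le w\sqrt{|\lambda|\mu_*}.$$
If $|\lambda|\ge1$, these inequalities force $\lambda=1$ and $\mu=1$, which is excluded. So $|\lambda|<1$, and also $|\lambda|\le1-w+w\sqrt{\mu_*}$.

Suppose next that $\mu\in[-\beta,0]$. The real monic quadratic $p_\mu$ has constant term $(1-w)^2<1$. It satisfies $p_\mu(1)>0$ and
$$p_\mu(-1)=(2-w)^2-w^2|\mu|>0 .$$
Both roots therefore lie in the open unit disc. Under the restriction in (10) we have $w^2|\mu|\le4(1-w)$. The discriminant is then nonpositive, and both roots have modulus $1-w$. ∎

The condition $\gamma\le\lambda_o$ in (6) is sharp in the class (h1)–(h3). Take $H=\mathbb R^2$, $\alpha>\gamma>\lambda_o$, and
$$J=\operatorname{diag}(1,-1),\quad S_0=\operatorname{diag}(0,\lambda_o),\quad F=\operatorname{diag}(\gamma,0),\quad A=\begin{pmatrix}0&-\xi\\ \xi&0\end{pmatrix}.$$
Here $k=\gamma\lambda_o/\xi^2$ and $\det M=\det S_1>1$. At $k=1$ the eigenvalues of $M$ are $1$ and $\det M$, so a real eigenvalue above $1$ persists for $k$ slightly below $1$. The sharpness of the condition on $\alpha$ is proved in Proposition 4.2.

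## 3 Minimal Residual Iteration Method

### 3.1 The algorithm

For an operator $\mathcal T$ and an inner product $\langle\cdot,\cdot\rangle$, the algorithm of [1] starts from a guess $u^{(0)}$ with residual $r^{(0)}$. It sets $p^{(0)}=r^{(0)}$ and, writing $x^{(n)}=\mathcal Tp^{(n)}$, computes
$$\rho^{(n)}=\frac{\langle r^{(n)},x^{(n)}\rangle}{\langle x^{(n)},x^{(n)}\rangle},\qquad u^{(n+1)}=u^{(n)}+\rho^{(n)}p^{(n)},\qquad r^{(n+1)}=r^{(n)}-\rho^{(n)}x^{(n)},$$
$$p^{(n+1)}=r^{(n+1)}-\frac{\langle\mathcal Tr^{(n+1)},x^{(n)}\rangle}{\langle x^{(n)},x^{(n)}\rangle}\,p^{(n)} .$$
In [1], $\mathcal T=T_1$ and the inner product is that of $H\times H$. Since $\langle r^{(n)},x^{(n)}\rangle=\langle r^{(n)},\mathcal Tr^{(n)}\rangle$ and $\|x^{(n)}\|\le\|\mathcal Tr^{(n)}\|$, we have the standard estimate [9]
$$\|r^{(n+1)}\|^2\le\|r^{(n)}\|^2-\frac{\langle\mathcal Tr^{(n)},r^{(n)}\rangle^2}{\|\mathcal Tr^{(n)}\|^2}.\tag{12}$$

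### 3.2 Convergence results

Let $\alpha>2\gamma$. We introduce the fictitious collision operator
$$\widetilde S=\begin{cases}\alpha S(\alpha+2S)^{-1}&\text{on }H^+,\\ S+2\alpha&\text{on }H^-.\end{cases}$$
It corresponds to $\widetilde\Sigma=\Sigma(I+2\Sigma)^{-1}$. Define $\widetilde S_0$ from $S_0$ by the same formula, and put $\widetilde F=\widetilde S_0-\widetilde S$.

Inversion reverses the order of positive definite operators, so $\widetilde F\ge0$. Moreover $E[\widetilde\Sigma_0]\ge E_0/(1+2\|\Sigma_0\|)$, so $\widetilde S_0+A$ is invertible. The fictitious problem thus satisfies (h1)–(h3). Let $\widetilde k$ be its multiplication factor. We have
$$E[\Sigma]-E[\widetilde\Sigma]=2Y\Sigma^2(I+2\Sigma)^{-1}Y\ge0,\tag{13}$$
and so $\widetilde k<1$ implies $k<1$.

**Proposition 3.1** *For $\alpha>2\gamma$, the number $\delta=\inf_{\|\mathbf u\|=1}\langle T_1\mathbf u,\mathbf u\rangle$ has the sign of $1-\widetilde k$.*

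**Proof.** Since $\langle T_1\mathbf u,\mathbf u\rangle=\|\mathbf u\|^2-((A_1+S_1)u_2,u_1)$, we have
$$\delta=1-\tfrac12\|A_1+S_1\|=1-\tfrac12\|C+G\| .$$
The operator $C+G$ is self-adjoint, and
$$I+\tfrac12(C+G)=Y^2+(I+\Sigma)^{-1},\qquad I-\tfrac12(C+G)=W-Y^2,$$
where $W=I+\Sigma(I+\Sigma)^{-1}$. Hence
$$\delta=\min\{\delta_-,\delta_+\},\qquad\delta_-\ge\frac1{1+b},\qquad\delta_+=\min\operatorname{sp}(W-Y^2).\tag{14}$$
As $a<1/2$, the operator $W$ is positive definite, with $W^{-1}=I-\widetilde\Sigma$. So $\delta_+$ has the sign of
$$1-\|YW^{-1/2}\|^2=1-\|W^{-1/2}Y\|^2=\min\operatorname{sp}E[\widetilde\Sigma].$$
We conclude by applying Proposition 2.1 to the fictitious problem. ∎

**Proposition 3.2** *Let $\alpha>2\gamma$, and apply the algorithm to (2).*

*(i) If $\widetilde k<1$, it converges for every $q$ and every initial guess, and*
$$\|r^{(n+1)}\|^2\le\Big(1-\frac{\delta^2}{2\delta+\beta^2-1}\Big)\|r^{(n)}\|^2,\qquad\|\mathbf u^{(n)}-\mathbf u\|\le\frac{\|r^{(n)}\|}{\delta}.\tag{15}$$

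*(ii) If $k<1<\widetilde k$, then for every $q$ there is an initial guess for which it breaks down with a nonzero residual.*

**Proof.** (i) For every $\mathbf u$,
$$2\langle T_1\mathbf u,\mathbf u\rangle-\|T_1\mathbf u\|^2=\|\mathbf u\|^2-\|S_1u_1\|^2-\|A_1u_2\|^2\ge-(\beta^2-1)\|\mathbf u\|^2 .$$
Since $\delta>0$, this gives
$$\|T_1\mathbf u\|^2\le\Big(2+\frac{\beta^2-1}{\delta}\Big)\langle T_1\mathbf u,\mathbf u\rangle .$$
The residual estimate follows from (12). Coercivity excludes breakdown and gives the error estimate.

(ii) The quadratic form of $T_1$ takes a negative value, and it is positive on the vectors $(u_1,0)^t\ne0$. It therefore vanishes at some $\mathbf r\ne0$. Since $k<1$, the operator $T_1$ is invertible, so $\mathbf r$ is the residual of some initial guess. For that guess $\rho^{(0)}=0$, $r^{(1)}=\mathbf r$ and $p^{(1)}=0$. ∎

### 3.3 A symmetrized variant

Identity (4) provides a way to close the gap between $\widetilde k$ and $k$, in the spirit of the symmetric formulations used in [8, 11]. Apply the algorithm to $Nu=Vq$, using the semidefinite inner product $(Y^2\cdot,\cdot)$, and stop if $Yr^{(n)}=0$. If $Y^2r^{(n)}$ and $Y^2x^{(n)}$ are updated by the recurrences, each step needs one solve with $\alpha+A$ and one application of $\Sigma$.

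**Proposition 3.3** *If $k<1$, then for every $\alpha>0$ the vectors $v^{(n)}=\alpha(\alpha+A)^{-1}(u^{(n)}+r^{(n)})$ and the solution $v$ of (1) satisfy*
$$\|v^{(n)}-v\|\le\frac{2\|I-\Sigma\|}{h}\Big(\frac{\sqrt b-\sqrt h}{\sqrt b+\sqrt h}\Big)^n\|r^{(0)}\| .$$

**Proof.** We have $YN=E[\Sigma]Y$. So the $Yu^{(n)}$ are the iterates of the algorithm, in the ordinary inner product, for the self-adjoint operator $E[\Sigma]$, whose spectrum lies in $[h,b]$. This is the conjugate residual method, and its Chebyshev bound [9] reads
$$\|Yr^{(n)}\|\le2\Big(\frac{\sqrt b-\sqrt h}{\sqrt b+\sqrt h}\Big)^n\|Yr^{(0)}\|.$$
It remains to use $u^{(n)}+r^{(n)}-u=(I-\Sigma)Y^2(u^{(n)}-u)$ and $\|Y(u^{(n)}-u)\|\le\|Yr^{(n)}\|/h$. ∎

## 4 Application to Neutron Transport

### 4.1 The transport equation with fission

Let $R\subset\mathbb R^2$ be a bounded convex domain, for instance the unit square of [1]. Let $B$ be the unit disc with the measure $d\omega/\pi$, and let $H=L^2(R\times B)$. We denote by $P$ the average over $B$, and we call the functions in its range *isotropic*. Set
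$$Au=\omega\cdot\nabla_ru,\qquad Ju(r,\omega)=u(r,-\omega),\qquad S_0=\sigma-\sigma_sP,\qquad F=\sigma_fP,$$
with zero inflow condition for $A$. The cross sections are bounded measurable functions of $r$, with
$$\sigma_{\min}:=\operatorname{ess\,inf}\sigma>0,\qquad 0\le\sigma_s\le\sigma,\qquad\sigma_f\ge0 .$$
The mean number of secondaries per collision is $c=(\sigma_s+\sigma_f)/\sigma$, and we suppose $c_{\max}:=\operatorname{ess\,sup}c\ge1$. Then
$$\gamma=\operatorname{ess\,sup}\sigma(c-1),\qquad\lambda_{\max}=\sigma_{\max}:=\operatorname{ess\,sup}\sigma,\qquad\lambda_o=\sigma_{\min}.$$

Assumption (h1) is classical [7], and (h2) is clear. To check (h3), consider $K_t=tP(t+A)^{-1}P$ for $t>0$. On isotropic functions extended by zero,
$$K_t\phi(r)=\int_B\int_0^\infty te^{-ts}\phi(r-s\omega)\,ds\,\frac{d\omega}\pi .$$
This is the convolution with an even probability density, restricted to $R$. So $K_t$ is compact, self-adjoint and nonnegative. Its Fourier multiplier is below $1$ almost everywhere, and compactness then gives $\|K_t\|<1$. As $PA_1P=2K_\alpha-P$, we obtain the following fact:
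$$\text{no sequence of unit vectors satisfies both }(I-P)u_n\to0\text{ and }(I-A_1)u_n\to0 .\tag{16}$$

If $\|u_n\|=1$ and $T_0u_n\to0$, then $(S_0u_n,u_n)\to0$. Hence $(I-P)u_n\to0$ and $Au_n\to0$, contrary to (16). So $T_0$ and $T_0^*=JT_0J$ are bounded below, which proves (h3).

Finally, accretivity gives $\alpha^2\|(\alpha+A^*)^{-1}Pf\|^2\le(K_\alpha f,f)$. Therefore $P(\alpha+A)^{-1}$ is compact, and so is $FT_0^{-1}$.

### 4.2 The stationary iterations

**Proposition 4.1** *Let $\alpha>\gamma$. Then $-\beta\in\operatorname{sp}(M)$, so that $\varrho(M)=\beta>1$ whenever $c_{\max}>1$. If moreover $\gamma\le\sigma_{\min}$ and $\alpha\ge\sqrt{\gamma\sigma_{\max}}$, then for $w\in(0,2)$*
$$\varrho(L_w)<1\quad\Longleftrightarrow\quad k<1\ \text{ and }\ w<\frac2{1+\sqrt\beta}.$$

**Proof.** Let $U_n$ be multiplication by $e^{inr_1}$, which commutes with $S_1$. For smooth $u$ with compact support in $R\times\{\omega\in B:\omega_1\neq0\}$,
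$$(\alpha+A)\frac{U_nu}{in\omega_1}=U_nu+O(1/n).$$
By density, $(\alpha+A)^{-1}U_nu\to0$ for every $u\in H$. Hence $\|(M+\beta)U_nu\|\to\|(\beta-S_1)u\|$. Since $\beta\in\operatorname{sp}(S_1)$, we get $-\beta\in\operatorname{sp}(M)$.

If $w\ge2/(1+\sqrt\beta)$, then $p_{-\beta}(-1)\le0$, and (11) gives $\varrho(L_w)\ge1$. The remaining claims follow from Proposition 2.4. ∎

The restriction $\gamma\le\sigma_{\min}$ can be freed from the contrast of $\sigma$ by using the shift $\alpha\sigma(r)$. This amounts to applying Section 2 to $\sigma^{-1/2}T\sigma^{-1/2}$, which has the same $k$. Condition (6) then reads $c_{\max}\le2$ and $\alpha\ge\sqrt{c_{\max}-1}$.

To illustrate the rate (10), take constant coefficients with $\sigma_s=\sigma$, $1<c\le3/2$ and $k<1$. Choose $\alpha=\sigma\sqrt{2(c-1)}$ and $w=2/3$. Then $a=\sqrt{(c-1)/2}$, $b=1/(2a)$, $\beta\le3$ and $\beta\beta'\le e^{-2a}$. By (5), $h\ge(1-k)a/2$. Thus $\mu_*\le e^{-(1-k)a}$, and
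$$\varrho(L_{2/3})\le1-\tfrac15(1-k)\sqrt{c-1}.$$
Source iteration has the factor $c\|K_\sigma\|=1-(1-k)(c-1)/(k+c-1)$. At fixed $k$, the square root gain in $|c-1|$ that SAS offers in absorbing media therefore survives in multiplying ones.

We now show that the bound on the shift is sharp.

**Proposition 4.2** *Let $1<c_1<2$ and $c_1-1<\vartheta<\sqrt{c_1-1}$. There is a subcritical medium in $R$, with constant $\sigma$ and with $c$ taking the values $0$ and $c_1$, such that for $\alpha=\vartheta\sigma$ we have $\varrho(L_w)>1$ for all $w\in(0,2)$.*

**Proof.** Take $\sigma_s=0$ and $\sigma_f=c_1\sigma\chi$, where $\chi$ is the indicator of a set to be chosen. Then $a=(c_1-1)/\vartheta<1$, $b=1/\vartheta$ and $ab>1$. On isotropic functions, $\Sigma$ is multiplication by $-a\chi+b(1-\chi)$.

By (9) we can fix $z\in(0,1)$ with $\ell_z(0)<0$. The number
$$g(\theta)=\theta\varphi_z(-a)+(1-\theta)\varphi_z(b)$$
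equals $\ell_z(0)$ at $\theta=b/(a+b)=1/c_1$. So we can fix $\theta\in(0,1/c_1)$ with $g(\theta)<0$.

Let $\phi\in H_0^1(R)$ have unit $L^2$ norm. Then
$$\|(I-Y)\phi\|\le\|(I-Y^2)\phi\|=\tfrac12\|\phi-A_1\phi\|\le\|A\phi\|/\alpha .$$
Since $\|\varphi_z(\Sigma)\|\le b$, we can fix $\sigma$ so large that, whatever $\chi$ is,
$$\big|(E(z)\phi,\phi)-(\varphi_z(\Sigma)\phi,\phi)\big|\le|g(\theta)|/2 .$$

Let $\chi=\chi_n$ be the indicator of the strips on which the fractional part of $nr_1$ is below $\theta$. Then $\chi_n\to\theta$ weak-$*$ in $L^\infty(R)$, so $(\varphi_z(\Sigma)\phi,\phi)\to g(\theta)$. Because $K_\sigma$ is compact, we also have
$$k=c_1\big\|K_\sigma^{1/2}\chi_nK_\sigma^{1/2}\big\|\longrightarrow c_1\theta\|K_\sigma\|<1 .$$
For large $n$ the medium is thus subcritical, while $\min\operatorname{sp}E(z)<0$. Hence $E(z')$ is singular for some $z'\in(z,1)$, and $M$ has a spectral point $\mu>1$. We conclude by (11). ∎

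### 4.3 The minimal residual algorithm

**Proposition 4.3** *Suppose that $k=1$ and $\alpha>2\gamma$. If $\sigma_f$ is replaced by $\tau\sigma_f$ with $\tau<1$ close enough to $1$, the medium is subcritical, but the algorithm for (2) breaks down for some initial guess.*

**Proof.** The new multiplication factor is $\tau$, and $\delta$ depends continuously on $\tau$. By Propositions 3.1 and 3.2, it suffices to show that $\delta<0$ at $\tau=1$.

Suppose otherwise, so that $E[\widetilde\Sigma]\ge0$. Since $h=0$, there are unit vectors with $E[\Sigma]u_n\to0$. By (13), $\Sigma Yu_n\to0$. It follows that $(I-Y^2)u_n\to0$, and then that $\Sigma u_n\to0$.

The operator $\Sigma$ commutes with $P$ and is positive definite on the range of $I-P$. Hence $(I-P)u_n\to0$. Together with $JA_1u_n-u_n\to0$, this contradicts (16). ∎

The loss is asymptotically negligible in thick homogeneous media. Let $\Lambda$ be one quarter of the first Dirichlet eigenvalue of $-\Delta$ in $R$. For the unit square, $\Lambda=\pi^2/2$.

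**Proposition 4.4** *Fix $\alpha>0$ and $\eta\ge0$. For constant coefficients with $c=1+\eta/\sigma^2$,*
$$\lim_{\sigma\to\infty}\sigma\delta=\frac{\alpha(\Lambda-\eta)}{\alpha^2+\Lambda}.\tag{17}$$
*If $\eta>\Lambda$, then $k>1$. If $\eta<\Lambda$ and $\sigma$ is large, then $k<1$, and the algorithm for (2) reduces the residual by a factor $\epsilon\le1/2$ in $O(\sigma\log(1/\epsilon))$ steps. The implied constant depends on $\alpha$, $\eta$ and $R$.*

**Proof.** Here $\gamma=\eta/\sigma$. For $u=v+\alpha^{-1}Av$, formula (3) gives
$$\begin{aligned}((W-Y^2)u,u)={}&\|v^-\|^2+\frac{\|(Av)^+\|^2}{\alpha^2}+\frac{(Av,v)}\alpha+\frac\sigma{\sigma+\alpha}\|u^+-Pu\|^2\\&+\frac\alpha{\sigma+\alpha}\|u^-\|^2-\frac\gamma{\alpha-\gamma}\|Pu\|^2 .\end{aligned}\tag{18}$$
The isotropic elements of $\mathcal D(A)$ are the functions $\phi\in H^1_0(R)$. For these, $A\phi$ is odd and $\|A\phi\|^2=\frac14\|\nabla\phi\|^2\ge\Lambda\|\phi\|^2$.

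*Upper bound.* Take for $v$ the normalized first Dirichlet eigenfunction. The first line of (18) vanishes, and $\|Pu\|=1$, $\|u^-\|^2=\Lambda/\alpha^2$. So $\limsup\sigma\delta_+$ is at most the right side of (17). For the same vector $Yu=u$, whence
$$(E[\Sigma]u,u)=(\Sigma u,u)=\frac{\Lambda-\eta}{\alpha\sigma}.$$
This proves that $k>1$ when $\eta>\Lambda$.

*Lower bound.* Choose unit vectors $u=u_\sigma$ at which (18) is at most $\delta_++\sigma^{-2}$. Along any sequence $\sigma\to\infty$, pass to a weakly convergent subsequence. Its limit has the form $\phi+\alpha^{-1}A\phi$, where $\phi\in\mathcal D(A)$ is the weak limit of $v$.

By the upper bound, each term in the first line of (18) tends to zero. Hence $v-u^+\to0$ and $u^+-Pu\to0$. Since $P(\alpha+A)^{-1}$ is compact, $Pv$ converges strongly. Therefore $\phi$ is isotropic, and both $u^+$ and $Pu$ converge strongly to $\phi$.

The weak limit of $u$ has norm at most one, so $\|\phi\|^2\le\alpha^2/(\alpha^2+\Lambda)$. Dropping the first line of (18), we get
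$$\liminf\sigma\delta_+\ge\alpha\big(1-\|\phi\|^2\big)-\frac\eta\alpha\|\phi\|^2\ge\frac{\alpha(\Lambda-\eta)}{\alpha^2+\Lambda}.$$
By (14), $\liminf\sigma\delta_-\ge\alpha$, which exceeds this limit. This proves (17).

If $\eta<\Lambda$, then $\delta>0$ for large $\sigma$, so $\widetilde k<1$ and $k<1$. The iteration count follows from (15), because $\beta^2-1=O(1/\sigma)$. ∎

The case $\eta=0$, $\alpha=1$ is the continuous form of the pure scattering test in Table 1 of [1], which lies outside the theory given there. For $\eta<\Lambda$, the limit (17) is largest at $\alpha=\sqrt\Lambda$, which is $\pi/\sqrt2$ for the unit square.

## 5 Conclusion

In the presence of velocity reversal symmetry, subcriticality can replace the positive definiteness of $S$ in the SAS theory. Under the sharp condition (6), the suitably under-relaxed iteration converges geometrically exactly for subcritical problems. For $\alpha>2\gamma$, the minimal residual algorithm follows the criticality of a fictitious medium instead, and the two thresholds agree asymptotically in thick homogeneous domains. Its symmetrized variant converges for every subcritical problem and every shift.

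The results of Sections 2 and 3 apply to any discretization that preserves (h1)–(h3). We have not decided the borderline case $\widetilde k=1$, and we have not treated multigroup problems, where $S$ is in general not self-adjoint.
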